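# The Exact Limit of Reproducible Gene Selection for Microarray Classification

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how much overlap a gene selection rule can guarantee between two independent studies. Overlap is measured by the cosine index, pure noise genes do not count as agreements, and the studies share no random seed. Consider a Gaussian model with $p$ genes whose strongest marker has effect $\Delta$. For every sample size $n$, every rule that lists at most $m$ genes has worst-case expected overlap at most $1/\Gamma(p,m)$, where $\Gamma(p,m)\sim p/m+\frac14\ln m$ is given explicitly. This value is attained in the limit $n\Delta^2/(\ln p)^2\to\infty$. For unrestricted lists and $\ln p\ll n\Delta^2\ll(\ln p)^2/\ln\ln p$, the best worst-case overlap is $\exp\{-(1+o(1))(\ln p)^2/(4n\Delta^2)\}$. The genes selected by the huberized multiclass support vector machine with fixed parameters can have overlap only $O(n\ln p/p)$. However, a list drawn from the optimality conditions of this machine comes arbitrarily close to the limit with $O((\ln p)^5)$ samples. The last result allows arbitrarily dependent sub-Gaussian genes, and requires a nonzero population solution and class probabilities bounded away from one.

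**Key words** Gene selection, grouping effect, microarray classification, reproducibility, support vector machine (SVM)

A microarray classifier is expected both to predict the tumor type and to name the genes that matter. Li and Jia[1] proposed the huberized multiclass support vector machine (HMSVM) for this purpose. It joins the multicategory SVM[2] (MSVM), the huberized hinge loss[3] and the elastic net penalty[4]. On leukemia data they observed that the $L_1$-norm MSVM[5] keeps few genes and that these genes change considerably between training sets. The HMSVM keeps more genes and has a grouping effect. Their grouping theorem, however, compares two genes within one fit. It does not say whether two fits report the same genes.

This question is a long-standing concern of the field. Ein-Dor et al.[6] estimated that ranking genes by correlation needs thousands of samples to reach an overlap of 50%. Haury et al.[7] found neither the elastic net nor stability selection[8] significantly more stable than the lasso. Xu et al.[9] proved that sparsity conflicts with uniform stability, which concerns the loss and not the list. Limits of reproducibility and the role of bagging are also the subject of a recent preprint[10], whose full text we have not examined. In learning theory, two runs can be made to return identical outputs if they share a random seed[11], at a quadratic cost in sample size[12]. Without a shared seed, fixed point arguments bound the probability of identical outputs[13−14].

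An exact theory for gene lists meets two further difficulties:

1) Lists may agree partially, and a rule may adapt their length to the data. It may discard doubtful genes or keep whole groups. A bound on identical outputs says little about such rules.

2) Gene effects need not be separated by any gap, and $n$ is much smaller than $p$. A matching rule therefore cannot rely on recovering the set of relevant genes.

This paper resolves both difficulties in the worst-case sense. First, we prove a bound on the overlap that holds for all rules and all sample sizes. Second, we show that it is exact and find how the overlap decays when samples are scarce. Third, we show that the grouping effect of the HMSVM does not bring it near the bound. Finally, we obtain from the same machine a list that asymptotically attains the bound.

## 1 Problem statement

Let $(\boldsymbol x_i,y_i)$, $i=1,\cdots,n$, be independent draws from a distribution $P$ on $\mathbf R^p\times\{1,\cdots,K\}$, where $p,K\ge2$. A gene is *null* if its expression is independent of the label and all the other genes taken jointly. Let $T$ denote the set of genes that are not null.

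A *selection rule* is a measurable map from the training data, and possibly random numbers of its own, to a list $S\subseteq\{1,\cdots,p\}$. It may use any classifier, tuning method or resampling scheme, and it need not treat the genes symmetrically. It is an *$m$-rule* if $|S|\le m$ always, where $1\le m\le p$.

Two studies apply the rule with independent data and independent random numbers, and obtain $S$ and $S'$. The *reproducibility* of the rule is

$$R=\mathrm E\,\frac{|S\cap S'\cap T|}{\sqrt{|S|\,|S'|}}\tag{1}$$

where the ratio is zero if a list is empty. This is the cosine (Ochiai) index[15], which for lists of equal length is the fraction of common genes. Null genes are left out because otherwise a fixed list would be perfectly reproducible.

Let $\boldsymbol e(S)=\mathbf 1_S/\sqrt{|S|}$, $\boldsymbol e(\emptyset)=\mathbf 0$, and $\boldsymbol q=\mathrm E\,\boldsymbol e(S)$. By independence,

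$$R=\sum_{j\in T}q_j^2\tag{2}$$

Counting null genes would add $\sum_{j\notin T}q_j^2\le\mathrm E\sum_{j\notin T}e_j(S)^2$, which is the false discovery rate. The Jaccard and Dice indices never exceed the cosine index, so our upper bounds also apply to them.

The upper bounds already hold in the following *marker model*. Fix $\Delta>0$ and signs $c_1,\cdots,c_K\in\{-1,1\}$, not all equal. The label is uniform, and

$$\boldsymbol x\mid y\ \sim\ N(c_y\boldsymbol\mu,I_p),\qquad \boldsymbol\mu\in[0,\Delta]^p,\qquad\max_j\mu_j=\Delta\tag{3}$$

Here $T=\{j:\mu_j>0\}$, and a marker of strength $\Delta$ is always present. The problem is to find

$$R^*(n,p,m)=\sup_{m\text{-rules}}\ \inf_{\boldsymbol\mu}\ R$$

and to reach this value beyond the marker model.

## 2 Main results

### 2.1 The reproducibility limit

Let $d_j=\sqrt j-\sqrt{j-1}$. For $t=0,\cdots,m-1$, define $\boldsymbol v^{(t)}\in\mathbf R^p$ by $v_j^{(t)}=d_j$ for $j\le t$ and $v^{(t)}_j=1/(\sqrt m+\sqrt t)$ for $j>t$. Put

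$$\Gamma(p,m)=\max_{0\le t<m}\|\boldsymbol v^{(t)}\|_2^2=\max_{0\le t<m}\left\{\sum_{j=1}^td_j^2+\frac{p-t}{(\sqrt m+\sqrt t)^2}\right\}\tag{4}$$

We write $\Gamma$ when the arguments are clear. The entries of $\boldsymbol v^{(t)}$ are nonincreasing. Its first $s$ entries sum to $\sqrt s$ if $s\le t$, and to $\sqrt t+(s-t)/(\sqrt m+\sqrt t)\le\sqrt s$ if $t<s\le m$. Hence,

$$\langle\boldsymbol v^{(t)},\boldsymbol e(S)\rangle\le1\qquad\text{whenever }|S|\le m\tag{5}$$

Note that $d_j^2\ge1/(4j)$, and that $d_j^2\le1/(4j-4)$ for $j\ge2$. The choices $t=0$ and $t=m-1$ give $\Gamma\ge\max\{p/m,\frac14\ln p\}$. The choice $t=\lfloor\epsilon m\rfloor$, $0<\epsilon<1$, gives the first inequality in

$$\frac{1-\epsilon}{(1+\sqrt\epsilon)^2}\cdot\frac pm+\frac{\ln(\epsilon m)}4\le\Gamma\le\frac pm+\frac{\ln m+5}4$$

Therefore $\Gamma\sim p/m+\frac14\ln m$ as $p\to\infty$, uniformly in $m$. For $m=p$, each $\boldsymbol v^{(t)}$ is obtained by averaging the last entries of $(d_1,\cdots,d_p)$, so $\Gamma(p,p)=\sum_{j=1}^pd_j^2$.

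The next proof follows the fixed point approach of [13−14] and uses the map of Nash[16]. The case $m=1$ is a bound on identical outputs of the kind proved there. For longer lists, we steer $\boldsymbol q$ toward the least favorable direction $\boldsymbol v^{(t)}$.

**Theorem 1.** For every $n\ge1$, every $\Delta>0$ and every $m$-rule, there is a distribution in the marker model under which

$$R\le\frac1{\Gamma(p,m)}\tag{6}$$

**Proof.** Let $\boldsymbol v$ be any vector with positive entries. To a probability vector $\boldsymbol\pi\in\mathbf R^p$ associate the distribution (3) with $\boldsymbol\mu=\Delta\boldsymbol\pi/\max_j\pi_j$. The law of the data is continuous in $\boldsymbol\pi$ in total variation, and $\boldsymbol e(S)$ is bounded. Hence $\boldsymbol q$ is continuous in $\boldsymbol\pi$.

Put $r_j=q_j/v_j$ and $\bar r=\sum_j\pi_jr_j$. The map

$$\pi_j\ \longmapsto\ \frac{\pi_j+[\bar r-r_j]_+}{1+\sum_l[\bar r-r_l]_+}$$

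sends the simplex continuously into itself. By Brouwer's theorem it has a fixed point, at which

$$\pi_j\sum_l[\bar r-r_l]_+=[\bar r-r_j]_+\qquad\text{for all }j$$

Some $j$ with $\pi_j>0$ satisfies $r_j\ge\bar r$, so the sum on the left vanishes. Thus $r_l\ge\bar r$ for all $l$. Since $\bar r$ is the $\boldsymbol\pi$-average of the $r_l$, we obtain

$$q_j\ge\bar rv_j\ \text{ for all }j,\qquad q_j=\bar rv_j\ \text{ for }j\in T\tag{7}$$

Now let $\boldsymbol v$ be a maximizing vector in (4). From (5) and (7), $\bar r\,\Gamma\le\langle\boldsymbol v,\boldsymbol q\rangle\le1$. Substituting (7) into (2) gives $R=\bar r^2\sum_{j\in T}v_j^2\le\bar r^2\Gamma\le1/\Gamma$. □

In particular, $R\le m/p$, which is the overlap of two lists of length $m$ drawn at random. Even with no restriction on the length, $R\le4/\ln p$. The same argument shows that a reproducible rule must sometimes select genes in large groups.

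**Corollary 1.** For every rule, every $n$ and every nonempty set $G$ of genes, there is a distribution in the marker model with $T\subseteq G$ under which $\mathrm E|S\cap G|\ge R\,|G|$.

**Proof.** Apply the fixed point argument to the coordinates in $G$, with $v_j=1$ on $G$ and $\mu_j=0$ outside $G$. Then $R\le\bar r^2|G|$, while

$$\bar r|G|\le\sum_{j\in G}q_j\le\mathrm E\sqrt{|S\cap G|}\le\sqrt{\mathrm E|S\cap G|}$$

Squaring gives the claim. □

It should be noted that the unfavorable distribution depends on the rule and on $n$. It may contain weak markers, but the rule is under no obligation to find them. If the studies share a seed with $N$ equally likely values, the bound (6) becomes $N/\Gamma$. Indeed, the mean square of $N$ nonnegative numbers is at most $N$ times their squared mean.

### 2.2 The optimal overlap and the sample size

We first show that any nonnegative weights can be turned into a list at a cost of at most the factor $\Gamma$. The index $t$ below is the one that occurs in the formula for the $k$-support norm[17].

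**Lemma 1.** For every nonzero $\boldsymbol u\in[0,\infty)^p$, one can draw a list $S\subseteq\{j:u_j>0\}$ with $|S|\le m$ such that

$$\mathrm E\,\boldsymbol e(S)=\boldsymbol u/Z,\qquad0<Z\le\sqrt\Gamma\,\|\boldsymbol u\|_2$$

Moreover, either $|S|=m$ or $S$ contains every gene of maximal weight.

**Proof.** Order the genes so that $u_1\ge\cdots\ge u_p$, and let $\theta_t=\sum_{j>t}u_j/(m-t)$. Take the smallest $t\ge0$ with $\theta_t\ge u_{t+1}$. It exists because $t=m-1$ qualifies. Write $\theta=\theta_t$. If $t\ge1$, then $\theta_{t-1}<u_t$, which is equivalent to $\theta<u_t$. Thus exactly the first $t$ weights exceed $\theta$.

If $\theta>0$, the numbers $\min\{1,u_j/\theta\}$ sum to $m$. Place half-open intervals of these lengths end to end on $[0,m)$. Let $S_*$ consist of the genes whose intervals meet a uniformly shifted copy of the integers. This is systematic sampling[18], and it gives $|S_*|=m$ and $\Pr(j\in S_*)=\min\{1,u_j/\theta\}$.

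For $h>\theta$, the set $U_h=\{j:u_j>h\}$ has at most $t$ elements. Define

$$Z=\theta\sqrt m+\int_\theta^\infty\sqrt{|U_h|}\,\mathrm dh=\theta\sqrt m+\sum_{j\le t}d_j(u_j-\theta)=\langle\boldsymbol v^{(t)},\boldsymbol u\rangle$$

By the Cauchy–Schwarz inequality, $Z\le\sqrt\Gamma\|\boldsymbol u\|_2$. Output $S_*$ with probability $\theta\sqrt m/Z$, and output $U_h$, $h>\theta$, with probability element $\sqrt{|U_h|}\,\mathrm dh/Z$. Then

$$Z\,\mathrm E\,e_j(S)=\min\{\theta,u_j\}+[u_j-\theta]_+=u_j$$

Every nonempty $U_h$ contains all genes of maximal weight. □

Suppose that a rule computes weights $\boldsymbol u$ from the data and applies Lemma 1, returning the empty list if $\boldsymbol u=\mathbf 0$. Let $\boldsymbol u^0\ne\mathbf 0$ be any fixed nonnegative vector supported in $T$. By (2), $\sqrt R\ge\langle\boldsymbol q,\boldsymbol u^0\rangle/\|\boldsymbol u^0\|_2$. Hence,

$$R\ge\frac{\big(\mathrm E\cos(\boldsymbol u,\boldsymbol u^0)\big)^2}{\Gamma}\tag{8}$$

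where $\cos(\boldsymbol u,\boldsymbol u^0)$ is the cosine of the angle between the vectors, taken as zero if $\boldsymbol u=\mathbf 0$. This cosine lies in $[0,1]$, and the corresponding sine is at most $\|\boldsymbol u-\boldsymbol u^0\|_2/\|\boldsymbol u^0\|_2$. Therefore,

$$\cos(\boldsymbol u,\boldsymbol u^0)\ge1-\frac{\|\boldsymbol u-\boldsymbol u^0\|_2^2}{\|\boldsymbol u^0\|_2^2}\tag{9}$$

**Theorem 2.** Let $\tau=(\ln p)^2/(4n\Delta^2)$ and $L=\lceil2n\Delta^2/\ln p\rceil$. For all $n$, $p$ and $m$,

$$\frac{\mathrm e^{-\tau}}{8\,\Gamma(p,m)}\le R^*(n,p,m)\le\min\left\{\frac1{\Gamma(p,m)},\ 3\,\mathrm e^{-(1-L^{-2})\tau}\right\}\tag{10}$$

Moreover, $\Gamma(p,m)R^*(n,p,m)\to1$ as $\tau\to0$, uniformly in $p$ and $m$. In particular,

$$\sup_nR^*(n,p,m)=\lim_{n\to\infty}R^*(n,p,m)=\frac1{\Gamma(p,m)}$$

**Proof.** We begin with the lower bounds. Under (3),

$$\boldsymbol z=\frac1n\sum_ic_{y_i}\boldsymbol x_i=\boldsymbol\mu+\frac{\boldsymbol\xi}{\sqrt n},\qquad\boldsymbol\xi\sim N(\mathbf 0,I_p)$$

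For $\beta>0$, use the weights $u_j=\mathrm e^{\beta z_j}$, as in the exponential mechanism[19]. Let $u_j^0=\mathrm e^{\beta\mu_j}$ for $j\in T$ and $u_j^0=0$ otherwise. Then $\|\boldsymbol u^0\|_2^2\ge\mathrm e^{2\beta\Delta}$. Write $\sigma=\beta/\sqrt n$.

First choose $\sigma=\sqrt\tau$, so that $\mathrm e^{2\beta\Delta}=p$. The numbers $\alpha_j=(u_j^0)^2/\|\boldsymbol u^0\|_2^2$ sum to one, and

$$\cos(\boldsymbol u,\boldsymbol u^0)=\sum_{j\in T}\frac{\alpha_j\mathrm e^{\sigma\xi_j}}{\sqrt V},\qquad V=\sum_{l\in T}\alpha_l\mathrm e^{2\sigma\xi_l}+\sum_{l\notin T}\frac{\mathrm e^{2\sigma\xi_l}}{\|\boldsymbol u^0\|_2^2}$$

Note that $\mathrm E\,\mathrm e^{2\sigma\xi_l}=\mathrm e^{2\sigma^2}$. On the event $\xi_j\le\sigma$ we thus have $\mathrm E[V\mid\xi_j]\le2\mathrm e^{2\sigma^2}$, and Jensen's inequality gives $\mathrm E[V^{-1/2}\mid\xi_j]\ge\mathrm e^{-\sigma^2}/\sqrt2$. Also, $\mathrm E[\mathrm e^{\sigma\xi_j}I(\xi_j\le\sigma)]=\mathrm e^{\sigma^2/2}/2$. It follows that $\mathrm E\cos(\boldsymbol u,\boldsymbol u^0)\ge\mathrm e^{-\tau/2}/\sqrt8$. Substituting this into (8) gives the left side of (10).

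Next let $\tau\le1$ and choose $\sigma=\tau^{1/4}$. Then $p\,\mathrm e^{-2\beta\Delta}=p^{1-1/\sigma}\le2^{1-1/\sigma}$. Since $\mathrm E(\mathrm e^{\sigma\xi_j}-1)^2\le\mathrm e^{2\sigma^2}-1$,

$$\frac{\mathrm E\|\boldsymbol u-\boldsymbol u^0\|_2^2}{\|\boldsymbol u^0\|_2^2}\le\mathrm e^{2\sigma^2}-1+2^{1-1/\sigma}\mathrm e^{2\sigma^2}$$

The right side tends to zero with $\tau$. Together with (8), (9) and Theorem 1, this proves $\Gamma R^*\to1$.

It remains to prove the second upper bound in (10). Put $A=p^{1/L}$ and $B=\exp(n\Delta^2/L^2)$. We claim that $R^*\le3B/A$. This is trivial if $A<2$, so assume $A\ge2$.

Fix any rule. Draw the $\mu_j$ independently, with $\Pr(\mu_j=l\Delta/L)$ proportional to $A^{-l}$ for $l=0,\cdots,L$. Denote this prior by $\nu$. For the moment we allow $\max_j\mu_j<\Delta$.

If $\mu_j>0$, let $\boldsymbol\mu^{j}$ be obtained from $\boldsymbol\mu$ by lowering $\mu_j$ by $\Delta/L$. Then $\nu(\boldsymbol\mu)=\nu(\boldsymbol\mu^j)/A$. The likelihood ratio of the data under $\boldsymbol\mu$ against $\boldsymbol\mu^j$ has second moment $B$ under $\boldsymbol\mu^j$. The Cauchy–Schwarz inequality therefore gives

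$$q_j(\boldsymbol\mu)^2\le B\,\mathrm E_{\boldsymbol\mu^j}\,e_j(S)^2$$

For each $j$, the map $\boldsymbol\mu\mapsto\boldsymbol\mu^j$ is injective. Hence,

$$\sum_{\boldsymbol\mu}\nu(\boldsymbol\mu)\sum_{j:\mu_j>0}q_j(\boldsymbol\mu)^2\le\frac BA\sum_{\boldsymbol\mu}\nu(\boldsymbol\mu)\,\mathrm E_{\boldsymbol\mu}\sum_je_j(S)^2\le\frac BA\tag{11}$$

Each $\mu_j$ equals $\Delta$ with probability at least $1/(2p)$. Thus $\boldsymbol\mu$ belongs to the marker model with probability at least $1-\mathrm e^{-1/2}>1/3$. By (11), some such $\boldsymbol\mu$ has $R\le3B/A$. Finally, with $L_0=2n\Delta^2/\ln p$,

$$\ln\frac BA=-\tau+\tau\left(\frac{L-L_0}L\right)^2\le-(1-L^{-2})\tau$$

This completes the proof. □

For $m=p$ we have $\ln\Gamma=O(\ln\ln p)$, so (10) gives

$$R^*(n,p,p)=\exp\left\{-(1+o(1))\frac{(\ln p)^2}{4n\Delta^2}\right\}\qquad\text{if}\quad\ln p\ll n\Delta^2\ll\frac{(\ln p)^2}{\ln\ln p}$$

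In this range, a union bound shows that the gene with the largest $z_j$ has effect $(1-o(1))\Delta$ with high probability. A nearly best marker can therefore be found long before the overlap reaches its limit. Since the prior in (11) does not depend on the rule, the second upper bound in (10) also holds with a shared seed.

### 2.3 The grouping effect

We recall the HMSVM of [1]. Let $f_k(\boldsymbol x)=b_k+\boldsymbol w_k^{\mathrm T}\boldsymbol x$ and $a_{ik}=I(y_i\ne k)$. Let $\boldsymbol w_{(j)}\in\mathbf R^K$ denote the coefficients of gene $j$, and $\boldsymbol x_{(j)}\in\mathbf R^n$ its expression values. For $\delta>0$, put

$$\psi(t)=\begin{cases}0,&t<-1\\(1+t)^2/(2\delta),&-1\le t<-1+\delta\\1+t-\delta/2,&t\ge-1+\delta\end{cases}$$

Given $\lambda_1>0$ and $\lambda_2\ge0$, the machine returns a minimizer $(\hat{\boldsymbol b},\hat w)$ of

$$\mathcal L_n(\boldsymbol b,w)+\lambda_2\sum_{k,j}w_{kj}^2+\lambda_1\sum_{k,j}|w_{kj}|,\qquad\mathcal L_n=\frac1n\sum_{i,k}a_{ik}\psi(f_k(\boldsymbol x_i))\tag{12}$$

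subject to $\mathbf 1^{\mathrm T}\boldsymbol b=0$ and $\mathbf 1^{\mathrm T}\boldsymbol w_{(j)}=0$ for all $j$. Define the *score* $\hat s_j$ of gene $j$ by

$$\hat g_{kj}=\frac1n\sum_ia_{ik}\psi'(\hat f_k(\boldsymbol x_i))x_{ij},\qquad\hat s_j=\frac12\Big(\max_k\hat g_{kj}-\min_k\hat g_{kj}\Big)\tag{13}$$

By optimality, there are subgradients $\gamma_{kj}\in\partial|\hat w_{kj}|$ such that $\hat g_{kj}+2\lambda_2\hat w_{kj}+\lambda_1\gamma_{kj}$ does not depend on $k$. A nonzero $\hat{\boldsymbol w}_{(j)}$ has entries of both signs, and the value of (12) at zero is less than $K$. Hence,

$$\hat{\boldsymbol w}_{(j)}\ne\mathbf 0\ \Rightarrow\ \hat s_j\ge\lambda_1,\qquad\hat s_j\le\lambda_1+\lambda_2\|\hat{\boldsymbol w}_{(j)}\|_1,\qquad\|\hat w\|_1\le\frac K{\lambda_1}\tag{14}$$

where $\|\hat w\|_1=\sum_{k,j}|\hat w_{kj}|$.

A favorable case for the grouping effect should be $\mu_1=\cdots=\mu_p=\Delta$. All genes then form one group, their correlations are close to one when $\Delta$ is large, and listing all of them gives $R=1$.

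**Theorem 3.** Fix $\delta,\lambda_1,\lambda_2>0$, and let $S=\{j:\hat{\boldsymbol w}_{(j)}\ne\mathbf 0\}$. In the marker model with $\mu_1=\cdots=\mu_p=\Delta$,

$$R\le C(1+\lambda_2)\frac{n\ln p}p$$

where $C$ depends only on $K$, $\Delta$ and $\lambda_1$.

**Proof.** Since $\lambda_2>0$, $\hat w$ is unique. The genes are exchangeable, so all $q_j$ are equal and $R=(\mathrm E\sqrt{|S|})^2/p\le\mathrm E|S|/p$. We now bound $\mathrm E|S|$.

Given the labels, the columns $\boldsymbol x_{(j)}$ are independent draws from a Gaussian law $Q$ on $\mathbf R^n$ with identity covariance. For a closed halfspace $H$, let $N(H)$ count the columns in $H$. Halfspaces have VC dimension $n+1$. By the relative deviation inequalities of Vapnik and Chervonenkis (Theorem 5.1 of [20]), with probability at least $1-1/p$ all $H$ satisfy

$$N(H)\le2pQ(H)+C_0n\ln p,\qquad pQ(H)\le2N(H)+C_0n\ln p\tag{15}$$

where $C_0$ is an absolute constant. With probability at least $1-1/p$, all columns also have norm at most $D=(1+\Delta)\sqrt n+2\sqrt{\ln p}$. The failure of either event contributes at most $2$ to $\mathrm E|S|$, so assume both.

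For classes $k\ne l$, (13) gives a vector $\boldsymbol a\in\mathbf R^n$ with $\hat g_{kj}-\hat g_{lj}=\boldsymbol a^{\mathrm T}\boldsymbol x_{(j)}$ for all $j$. By (14), every selected column lies in one of the $K(K-1)$ sets $H=\{\boldsymbol x:\boldsymbol a^{\mathrm T}\boldsymbol x\ge2\lambda_1\}$. Consider one with $N(H)>0$. Then $\|\boldsymbol a\|_2\ge2\lambda_1/D$. Put

$$H'=\{\boldsymbol x:\boldsymbol a^{\mathrm T}\boldsymbol x\ge2\lambda_1+\|\boldsymbol a\|_2/\sqrt{\ln p}\}$$

A column in $H'$ has $\hat s_j-\lambda_1\ge\lambda_1/(D\sqrt{\ln p})$. From (14), we obtain

$$N(H')\le K\lambda_2D\sqrt{\ln p}/\lambda_1^2$$

If $Q(H)\ge1/p$, the standardized threshold of $H$ is at most $\sqrt{2\ln p}$, and that of $H'$ is larger by $1/\sqrt{\ln p}$. The standard normal hazard rate at $t$ is at most $[t]_++1$. Hence $Q(H)\le C_1Q(H')$ for an absolute constant $C_1$. In every case, then, $pQ(H)\le1+C_1pQ(H')$.

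Applying (15) to $H$ and $H'$ gives $N(H)\le C(1+\lambda_2)n\ln p$. Summing over the pairs of classes proves the theorem. □

### 2.4 Algorithm

Although the support of the HMSVM is unstable, its scores are stable. We therefore build the list from the scores. Besides $\delta,\lambda_1,\lambda_2$ and $m$, the algorithm takes an accuracy $\epsilon\in(0,1)$ and an integer $0\le r<m$, which is the number of places reserved for the classifier.

**Step 1.** Solve (12) and compute the scores (13).

**Step 2.** Let $\beta=(2/\lambda_1)\ln(4p/\epsilon)$ and $\omega(s)=\min\{1,\mathrm e^{\beta(s-\lambda_1)}\}$. Set $u_j=\omega(\hat s_j)$ if $\hat s_j>\lambda_1/2$, and $u_j=0$ otherwise.

**Step 3.** Draw $S_0$ from $\boldsymbol u$ by Lemma 1, with $m-r$ in place of $m$. If $\boldsymbol u=\mathbf 0$, let $S_0=\emptyset$.

**Step 4.** If $r=0$ or $\hat w=0$, let $S=S_0$ and $\tilde w=\hat w$. Otherwise, draw $r$ genes independently with probabilities $\pi_j=\|\hat{\boldsymbol w}_{(j)}\|_1/\|\hat w\|_1$ and add them to $S_0$ to form $S$. A gene drawn $N_j\ge1$ times receives $\tilde{\boldsymbol w}_{(j)}=N_j\hat{\boldsymbol w}_{(j)}/(r\pi_j)$, and the other genes receive zero. Output the list $S$ and the classifier $(\hat{\boldsymbol b},\tilde w)$.

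Step 4 is Maurey's sampling argument[21]. Let $\mathcal L=\mathrm E\mathcal L_n$. A *population solution* $(\boldsymbol b^*,w^*)$ is a solution of (12) with $\mathcal L$ in place of $\mathcal L_n$.

**Theorem 4.** Let $\delta,\lambda_1>0$ and $\lambda_2\ge0$. Suppose that $\mathrm E\exp(x_j^2/M^2)\le2$ for every gene, that every class has probability at most $1-\kappa$ with $\kappa>0$, and that some population solution has $w^*\ne0$. There is a constant $C$, depending only on $K,M,\kappa,\delta$ and $\lambda_1$, such that the following statements hold whenever $n\ge C\epsilon^{-2}\ln^5(4p/\epsilon)$.

1) The algorithm is an $m$-rule, and

$$R\ge\frac{(1-\epsilon)(1-r/m)^2}{\Gamma(p,m)}\tag{16}$$

2) With probability at least $1-\epsilon$, the list contains no null gene.

3) If $r\ge1$, the classifier uses only listed genes, and

$$\mathrm E\,\mathcal L(\hat{\boldsymbol b},\tilde w)\le\mathcal L(\hat{\boldsymbol b},\hat w)+\frac{K^2M^2}{2\delta\lambda_1^2r}\tag{17}$$

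where the expectation is over Step 4. If $m=p$ and $r=0$, the classifier is the HMSVM itself and again uses only listed genes.

**Proof.** The constants $C_1,C_2,\cdots$ below depend only on the stated parameters. Add a constant coordinate $x_0=1$. Define $g_{kj}^*$, $0\le j\le p$, and $s_j^*$ by (13), using the population solution and expectations. The implication in (14) also holds for these quantities, and optimality of $\boldsymbol b^*$ makes $g_{k0}^*$ the same for all $k$.

We first consider a null gene $j$. Replace $x_j$ by its mean and absorb the resulting term into the bias. By Jensen's inequality this does not increase $\mathcal L$, and it lowers the penalty unless $\boldsymbol w_{(j)}^*=\mathbf 0$. Thus $\boldsymbol w_{(j)}^*=\mathbf 0$, and $g_{kj}^*=(\mathrm Ex_j)g_{k0}^*$ by independence. Since $w^*\ne0$, we conclude that

$$s_j^*=0\ \text{ for }j\notin T,\qquad\max_{j\in T}s_j^*\ge\lambda_1\tag{18}$$

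Next we compare the empirical and population scores. Write $\hat\vartheta=(\hat{\boldsymbol b},\hat w)$, $\vartheta^*=(\boldsymbol b^*,w^*)$ and $\zeta=C_1\sqrt{\ln(4p/\epsilon)/n}$. Each coordinate of $\nabla\mathcal L_n(\vartheta^*)$ is an average of independent terms bounded in absolute value by $|x_{ij}|$, because $0\le\psi'\le1$. By Chernoff bounds and a union bound, with probability at least $1-\epsilon/4$,

$$\|\nabla\mathcal L_n(\vartheta^*)-\nabla\mathcal L(\vartheta^*)\|_\infty\le\zeta,\qquad\frac1n\sum_ix_{ij}^2\le4M^2,\qquad\frac1n\sum_ia_{ik}\ge\frac\kappa2\tag{19}$$

for all genes $j$ and classes $k$. Assume (19). Since $\psi(t)\ge t-\delta/2$ and $\mathcal L_n(\hat\vartheta)\le K$,

$$\Big(\hat b_k-\frac\delta2\Big)\frac1n\sum_ia_{ik}\le K+2M\|\hat w\|_1$$

Thus the biases are bounded above, and they sum to zero. With (14), this gives $\|\hat\vartheta\|_1\le C_2$. The same argument gives $\|\vartheta^*\|_1\le C_2$.

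Adding the variational inequalities of the two convex problems cancels the penalty and gives $\langle\nabla\mathcal L_n(\hat\vartheta)-\nabla\mathcal L(\vartheta^*),\hat\vartheta-\vartheta^*\rangle\le0$. Note that $\psi'$ is nondecreasing and $1/\delta$-Lipschitz. Hence,

$$\frac\delta n\sum_{i,k}a_{ik}\big(\psi'(\hat f_k(\boldsymbol x_i))-\psi'(f_k^*(\boldsymbol x_i))\big)^2\le\langle\nabla\mathcal L_n(\hat\vartheta)-\nabla\mathcal L_n(\vartheta^*),\hat\vartheta-\vartheta^*\rangle\le2C_2\zeta\tag{20}$$

From (19), (20) and the Cauchy–Schwarz inequality, $|\hat g_{kj}-g_{kj}^*|\le\zeta+C_3\sqrt\zeta$. For $C$ large enough, the assumed sample size therefore gives

$$\max_j|\hat s_j-s_j^*|\le\frac{\sqrt\epsilon}{8\beta}<\frac{\lambda_1}2\tag{21}$$

By (18) and (21), null genes have $u_j=0$. By (14), every gene used by $\hat w$ has $u_j=1$. All listed genes thus have positive weight, which proves 2).

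To prove 1), set $u_j^0=\omega(s_j^*)$ for $j\in T$ and $u_j^0=0$ otherwise. By (18), $\|\boldsymbol u^0\|_2\ge1$. Since $\ln\omega$ is $\beta$-Lipschitz, (21) gives $|\omega(\hat s_j)-u_j^0|\le\sqrt\epsilon\,u_j^0/4$ for $j\in T$. The truncation in Step 2 changes each weight by at most $\omega(\lambda_1/2)=\epsilon/(4p)$. Hence, on the event (19),

$$\|\boldsymbol u-\boldsymbol u^0\|_2\le\frac{\sqrt\epsilon}2\|\boldsymbol u^0\|_2$$

By (9), $\mathrm E\cos(\boldsymbol u,\boldsymbol u^0)\ge(1-\epsilon/4)^2$. By (8), the list $S_0$ has reproducibility at least $(1-\epsilon)/\Gamma(p,m-r)$.

Step 4 adds only genes of weight one, which is the maximal weight. By Lemma 1, either $S=S_0$ or $|S_0|=m-r$. In both cases $|S|\le m$ and $\boldsymbol e(S)\ge\sqrt{1-r/m}\,\boldsymbol e(S_0)$ coordinatewise. Comparing the terms of (4) gives $(1-r/m)\Gamma(p,m-r)\le\Gamma(p,m)$, and (16) follows.

Finally, let $r\ge1$ and $\hat w\ne0$, the case $\hat w=0$ being trivial. The matrix $\tilde w$ is supported on $S$, satisfies the sum-to-zero constraint, and has mean $\hat w$. Because $\psi'$ is $1/\delta$-Lipschitz and $\mathrm Ex_j^2\le M^2$,

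$$\mathrm E\,\mathcal L(\hat{\boldsymbol b},\tilde w)-\mathcal L(\hat{\boldsymbol b},\hat w)\le\frac1{2\delta r}\sum_{j:\pi_j>0}\frac{\|\hat{\boldsymbol w}_{(j)}\|_2^2\,\mathrm Ex_j^2}{\pi_j}\le\frac{M^2\|\hat w\|_1^2}{2\delta r}$$

With (14), this gives (17). If $m=p$ and $r=0$, both alternatives in Lemma 1 put every gene of weight one in $S$. This proves 3). □

The constant $1/\Gamma$ in (16) cannot be improved. In the marker model, $w^*=0$ would make $(\mathbf 0,0)$ a population solution by symmetry and convexity. The scores there are $\psi'(0)\mu_j/K$, and they would have to be at most $\lambda_1$. So when $\lambda_1<\psi'(0)\Delta/K$, the whole marker model satisfies the assumptions of Theorem 4 with common values of $M$ and $\kappa$, and Theorem 1 applies.

Note also that Theorem 4 allows $\lambda_2=0$. The stability of the scores comes from (20), that is, from the huberization of the loss.

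## 3 Illustration for the leukemia data

No experiments are reported here. We only evaluate (4) at the dimensions of [1], where $p=3\,571$ and the $L_1$-norm MSVM and the HMSVM selected 20.92 and 62.37 genes on average. Table 1 gives the limit for lists capped near these lengths and for unrestricted lists. These are worst-case values, and a particular data set may allow a larger overlap.

Table 1 Largest overlap that can be guaranteed for $p=3\,571$, at any sample size

| Maximal list length $m$ | $\Gamma(p,m)$ | $1/\Gamma(p,m)$ |
|---|---|---|
| 21 | 170.05 | 0.59% |
| 63 | 56.68 | 1.76% |
| 3 571 | 3.04 | 32.9% |

Since $\Gamma(60,60)>2$, no rule without a shared seed can guarantee the 50% overlap considered in [6] throughout the marker model once $p\ge60$.

## 4 Conclusions

For studies without a shared seed, the largest cosine overlap on non-null genes that can be guaranteed in the marker model is exactly $1/\Gamma(p,m)$ in the limit of many samples. Short lists do no better than random ones in the worst case, and long lists reach about $4/\ln p$. The grouping effect of the HMSVM with fixed parameters falls far short of this limit when $p$ is large relative to $n$. Under the assumptions of Theorem 4, a list built from its scores attains the limit asymptotically.

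Three questions remain open here: the exact value of $R^*$ between the two sides of (10), the exact limit for the Jaccard index, and whether $(\ln p)^5$ in Theorem 4 can be lowered to $(\ln p)^2$.

## References

1 Li J T, Jia Y M. Huberized multiclass support vector machine for microarray classification. *Acta Automatica Sinica*, 2010, **36**(3): 399−405

2 Lee Y, Lin Y, Wahba G. Multicategory support vector machines: theory and application to the classification of microarray data and satellite radiance data. *Journal of the American Statistical Association*, 2004, **99**(465): 67−81

3 Wang L, Zhu J, Zou H. Hybrid huberized support vector machines for microarray classification and gene selection. *Bioinformatics*, 2008, **24**(3): 412−419

4 Zou H, Hastie T. Regularization and variable selection via the elastic net. *Journal of the Royal Statistical Society, Series B*, 2005, **67**(2): 301−320

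5 Wang L F, Shen X T. On $L_1$-norm multiclass support vector machines: methodology and theory. *Journal of the American Statistical Association*, 2007, **102**(478): 583−594

6 Ein-Dor L, Zuk O, Domany E. Thousands of samples are needed to generate a robust gene list for predicting outcome in cancer. *Proceedings of the National Academy of Sciences*, 2006, **103**(15): 5923−5928

7 Haury A C, Gestraud P, Vert J P. The influence of feature selection methods on accuracy, stability and interpretability of molecular signatures. *PLoS ONE*, 2011, **6**(12): e28210

8 Meinshausen N, Bühlmann P. Stability selection. *Journal of the Royal Statistical Society, Series B*, 2010, **72**(4): 417−473

9 Xu H, Caramanis C, Mannor S. Sparse algorithms are not stable: a no-free-lunch theorem. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2012, **34**(1): 187−193

10 Reproducibility in feature selection: fundamental limits and how bagging helps. arXiv:2612.31638, 2026

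11 Impagliazzo R, Lei R, Pitassi T, Sorrell J. Reproducibility in learning. In: Proceedings of the 54th ACM Symposium on Theory of Computing, 2022

12 Bun M, Gaboardi M, Hopkins M, Impagliazzo R, Lei R, Pitassi T, Sivakumar S, Sorrell J. Stability is stable: connections between replicability, privacy, and adaptive generalization. In: Proceedings of the 55th ACM Symposium on Theory of Computing, 2023

13 Chase Z, Moran S, Yehudayoff A. Stability and replicability in learning. In: Proceedings of the 64th IEEE Symposium on Foundations of Computer Science, 2023

14 Dixon P, Pavan A, Vander Woude J, Vinodchandran N V. List and certificate complexities in replicable learning. *Advances in Neural Information Processing Systems*, 2023

15 Nogueira S, Sechidis K, Brown G. On the stability of feature selection algorithms. *Journal of Machine Learning Research*, 2018, **18**(174): 1−54

16 Nash J. Non-cooperative games. *Annals of Mathematics*, 1951, **54**(2): 286−295

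17 Argyriou A, Foygel R, Srebro N. Sparse prediction with the $k$-support norm. *Advances in Neural Information Processing Systems*, 2012

18 Madow W G. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 1949, **20**(3): 333−354

19 McSherry F, Talwar K. Mechanism design via differential privacy. In: Proceedings of the 48th IEEE Symposium on Foundations of Computer Science, 2007

20 Boucheron S, Bousquet O, Lugosi G. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005, **9**: 323−375

21 Pisier G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980−1981, Exposé 5
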